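# K-SCALING ACROSS MODEL SIZES: WHEN TOKENS PER PARAMETER GOVERNS LEARNING RATE SCHEDULING IN DEEP MEAN-FIELD NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

K-scaling describes how the optimal peak learning rate (LR) and decay ratio depend on batch size (BS) and token budget. Its existing derivation uses a kernel-regression loss model that contains no model size. We derive it from one-pass SGD on deep, nonconvex mean-field networks and determine how it changes with width. The networks have smooth bounded units, fixed depth and embedding dimension, and square or cross-entropy loss. Our main assumption is that infinite-width, full-batch training converges quickly.

First, consider any capped schedule along which the square root of the infinite-width excess loss is integrable. We expand its final loss in inverse width and inverse BS, over horizons polynomial in both. On an explicit window of budgets, where the infinite-width loss is negligible, tuning then depends only on *tokens per parameter* (TPP) and the number of steps.

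Second, assume a short constant-LR warmup, an infinite-width loss of order $t^{-s}$ with $s>8$, and power-law and trace conditions on the learned kernel. For TPP up to a small power of the width, we obtain the optimal peak LR and decay ratio with exact constants. The critical batch size (CBS) crosses over from a width-independent power of the budget to the budget times a power of TPP. The peak-LR and decay-ratio transitions coincide for power decay. For cosine decay they separate, by a factor that increases with TPP at fixed width.

## 1 INTRODUCTION

LR schedules are usually tuned on runs that are smaller than the target run in both data and parameters. Anonymous (2026) organizes the data direction through *K-scaling*. Below a CBS $B_c(D)=CD^b$, where $D$ is the token budget, pure decay is optimal and the peak LR grows with BS. Above it, the peak LR stays at its cap and the decay phase shortens.

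That work leaves three questions open. Its theorem assumes a functional scaling law (FSL) derived for kernel regression, so it does not cover networks that learn features. Its constants must be refitted for each model size. Finally, its experiments suggest that the two transitions can separate, and its authors propose TPP as the controlling variable.

We answer these questions for a class of deep networks whose infinite-width limit converges quickly. Let $M$ be the width, $B$ the BS and $N=D/B$ the number of steps. The parameter count is proportional to $M$, so we call $\tau=D/M$ the TPP.

**Theoretical results: TPP collapse.** Finite width and finite BS are both sampling errors, one over units and one over data. Suppose that the square root of the infinite-width excess loss is integrable along training. Theorem 1 then gives the final excess loss of a schedule $\eta$ as

$$\mathcal R_{M,B}[\eta]\approx \mathsf S[\eta]+\frac{\mathsf A[\eta]}{M}+\frac{\mathsf V[\eta]}{B}=\mathsf S[\eta]+\frac{\tau\,\mathsf A[\eta]+N\,\mathsf V[\eta]}{D},\tag{1.1}$$

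with an error that grows only polynomially with the horizon. Here $\mathsf S$ is the infinite-width, full-batch loss, and $\mathsf A,\mathsf V$ do not depend on $M$ or $B$. When $\mathsf S$ and the error are negligible, a tuned schedule transfers unchanged from $(M,D,B)$ to $(cM,cD,cB)$. This requires neither a power law nor a particular schedule family.

**Theoretical results: K-scaling with a width term.** Under the warmup, rate and spectral assumptions of Section 5, all three terms become explicit (Theorem 2), and we can solve the tuning problem (Theorem 3).

- **Low TPP.** The CBS is independent of width, and the K-scaling law of Anonymous (2026) holds for the network itself.
- **High TPP.** The critical number of steps $D/B_c$ is a power of TPP alone.
- **Separate transitions.** The decay ratio starts to fall at $B_{c,r}(M,D)=\Theta B_c(M,D/\Theta)$, where $\Theta$ depends only on the decay shape. Power decay has $\Theta=1$, and cosine decay has $\Theta=2$.

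Under those assumptions, one equation covers both regimes.

> **K-scaling across model sizes.** Let $T_*$ solve $c_SD\,T_*^{-\kappa_S}+c_A\tau\,T_*^{-\kappa_A}=1$, with the constants of Section 5. Then $B_c\propto D/T_*$ and $\eta^\star_{\rm peak}\approx\eta_{\rm crit}\min\{1,B/B_c\}$.

**Remark 1.1 (Scope).** The results concern plain SGD, with the number of units growing at fixed depth and embedding dimension. The convergence assumption is much stronger than the loss exponents measured in language models would suggest. Proposition 6.1 verifies all assumptions for a network whose kernel spectrum changes during training.

## 2 RELATED WORK

**Functional scaling laws and optimal schedules.** Li et al. (2025) introduce FSL for kernel regression. Li et al. (2026), Bordelon & Mori (2026) and Wang et al. (2026) optimize schedules in linear power-law models. Wen et al. (2026) prove an optimal leading constant for SGD on random features. They also prove a central limit theorem for deep networks at a fixed number of steps. For random features, a width term of the form $t^{-a}/M$ appears in their work and in Paquette et al. (2024). We obtain exact constants for deep nonconvex networks as the horizon diverges. Our final optimization step extends the argument of Anonymous (2026) to general decay shapes and two signal terms.

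**Critical batch size and model size.** Zhang et al. (2025) and Bergsma et al. (2025) find that CBS depends mainly on data size. Bergsma et al. also find that the optimal AdamW timescale is a power of TPP. Theorem 3 contains SGD analogues of these observations as two different regimes.

**Fluctuations of wide networks.** Mean-field limits and their fluctuations are classical at fixed horizons (Mei et al., 2018; Sirignano & Spiliopoulos, 2020). Bordelon & Pehlevan (2023) and Chizat (2025) study deep networks, and Bahri et al. (2024) discuss variance-limited scaling. Controlling long-time fluctuations through the decay of the limiting loss is an idea we take from work on shallow networks (Chen et al., 2020; Glasgow & Bruna, 2026). To locate an optimal schedule, we need the width and minibatch contributions jointly, with exact coefficients and uniformly over schedules.

## 3 NETWORK SETUP AND INFINITE-WIDTH DYNAMICS

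### 3.1 Network Setup

The network has units $w_1,\dots,w_M$ in a separable Hilbert space $\mathcal U$, usually of finite dimension. On input $z$, it computes finite-dimensional vectors

$$m_l=\frac1M\sum_{i=1}^M\phi_l(z,m_1,\dots,m_{l-1},w_i),\quad l=1,\dots,L,\qquad f(z;w)=m_L.\tag{3.1}$$

Residual networks with MLP or multi-head attention blocks of fixed embedding dimension have this form. There, $w_i$ collects the $i$-th neuron or head of every block. The loss on a sample $(z,y)$, counted as one token, is $\Phi(f)-\langle y,f\rangle$. Its expectation is $\mathcal L(w)$.

**Assumption 1 (Regularity).** Each $\phi_l$ is $C^3$ in $(m,w)$, and it and these derivatives are uniformly bounded. The function $\Phi$ is $C^3$ with positive definite Hessian. Labels are bounded. For some bounded $f^\star$ and some $\sigma>0$,

$$\mathbb E[y\mid z]=\nabla\Phi(f^\star(z)),\qquad \operatorname{Cov}(y\mid z)=\sigma^2\Lambda(z),\qquad \Lambda(z):=\nabla^2\Phi(f^\star(z)).$$

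This covers square loss with constant noise variance. It also covers cross-entropy with one logit fixed and class probabilities bounded below. Smooth units meet the derivative bounds when inputs are bounded and weights are smoothly clipped.

For functions we use $\|u\|^2=\mathbb E_z[u^\top\Lambda u]$. The excess loss $\mathcal E(f)$ over $f^\star$ is comparable to $\|f-f^\star\|^2$. For parameters we use $\|w\|^2=M^{-1}\sum_i|w_i|^2$, and gradients refer to this norm. This is the mean-field LR scaling. Units start at i.i.d. points $\omega_i\sim\rho$ with finite second moment, and

$$w^{k+1}=w^k-\eta_k\nabla\widehat{\mathcal L}_k(w^k),\qquad k=0,\dots,N-1,$$

where $\widehat{\mathcal L}_k$ averages $B$ fresh samples. We write $\mathcal R_{M,B}[\eta]=\mathbb E\,\mathcal E(f(\cdot;w^N))$ and assume $N\ge3$.

There is a width-independent $\beta\ge1$ that bounds both the Lipschitz constant of $\nabla\mathcal L$ and the squared norm of the Jacobian of $f$ (Appendix A). We fix a cap $\eta_{\rm crit}\le1/(2\beta)$. All schedules take values in $[0,\eta_{\rm crit}]$.

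### 3.2 Intrinsic Time and the Infinite-Width Run

Intrinsic time is $t_k=\sum_{j<k}\eta_j$. We put $T=t_N$ and $\bar T=1+T\le N$.

At infinite width, the parameters form a map $W\in L^2(\rho;\mathcal U)$, and the averages in (3.1) become integrals over $\omega\sim\rho$. Let $\bar W_k$ follow full-batch gradient descent with the same schedule, starting from $\bar W_0(\omega)=\omega$. Let $\bar f_k$ be its predictor, and define

$$S_k=\mathcal E(\bar f_k),\qquad \mathsf S[\eta]=S_N,\qquad \Gamma[\eta]=\sum_{k<N}\eta_k\sqrt{S_k}.$$

Up to a constant, $\Gamma$ bounds the negative curvature accumulated along this run. Bounded $\Gamma$ allows units to move by order one, and allows the learned features to depend on the schedule.

Constants $c,C$ may depend on the network, the data law and the constants in our assumptions. Unless stated otherwise, they do not depend on $M$, $B$, $N$ or the schedule.

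## 4 TRANSFERRING SCHEDULES ACROSS MODEL SIZES

**Theorem 1 (Width–batch expansion).** *Let Assumption 1 hold, and fix $\Gamma_0$. Every schedule has coefficients $\mathsf A[\eta],\mathsf V[\eta]\ge0$, independent of $M$ and $B$, with the following property. If $\Gamma[\eta]\le\Gamma_0$ and $\min\{M,B\}\ge\bar T^5$, then*

$$\left|\sqrt{\mathcal R_{M,B}[\eta]}-\sqrt{\mathsf S[\eta]+\frac{\mathsf A[\eta]}M+\frac{\mathsf V[\eta]}B}\,\right|\le C\bar T^3\Big(\frac1M+\frac1B\Big).\tag{4.1}$$

The proof is in Appendix A. Multiplying by $\sqrt D$ exposes the role of TPP.

**Corollary 4.1 (TPP collapse).** *Let Assumption 1 hold. Fix $N$, $\tau$, $\epsilon\in(0,1)$ and any family $\mathcal S$ of $N$-step schedules with $\Gamma\le\Gamma_0$. Consider budgets $D$, with integers $M=D/\tau$ and $B=D/N$, in the window*

$$\frac{CN^6(\tau+N)^2}{\epsilon^2}\le D\le\frac{\epsilon^2}{\sup_{\mathcal S}\mathsf S}.\tag{4.2}$$

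*For every such $D$ and every $\eta\in\mathcal S$,*

$$\Big|\sqrt{D\,\mathcal R_{M,B}[\eta]}-\sqrt{\tau\mathsf A[\eta]+N\mathsf V[\eta]}\Big|\le2\epsilon.$$

*If $\hat\eta$ is optimal in $\mathcal S$ at one budget in the window, then at every other budget in the window,*

$$\mathcal R_{M,B}[\hat\eta]\le(1+\epsilon)\inf_{\mathcal S}\mathcal R_{M,B}+128\epsilon/D.$$

*Proof.* The lower bound on $D$ gives $\min\{M,B\}\ge N^5$. Since $1/M+1/B=(\tau+N)/D$, it also makes $\sqrt D$ times the error in (4.1) at most $\epsilon$. Dropping $\mathsf S$ costs at most another $\epsilon$. Applying the first conclusion twice at each budget gives $\sqrt{D\mathcal R[\hat\eta]}\le\inf_{\mathcal S}\sqrt{D\mathcal R}+8\epsilon$. Squaring proves the second. □

**The window can be exponentially wide.** Suppose that the schedules in $\mathcal S$ satisfy $S_k\le Ce^{-ct_k}$ and $T\ge cN$. Then (4.2) runs from a polynomial in $N$ and $\tau$ to an exponential in $N$. Across this range, the rescaled loss surface is the same up to the stated error. This includes its dependence on warmup, peak LR, decay ratio and decay shape.

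## 5 K-SCALING BEYOND KERNEL REGRESSION

To make the coefficients explicit, we use a warmup that selects the learned features. Fix $\eta_0\in(0,\eta_{\rm crit}]$. A schedule is *warmed up* if its first $k_0=\lceil N/\log N\rceil$ steps use $\eta_0$. The *reference run* is the infinite-width run at constant LR $\eta_0$. Let $S(t)$ be its excess loss at step $\lfloor t/\eta_0\rfloor$.

**Assumption 2 (Fast convergence).** For some $s>8$, we have $S(t)\le C(1+t)^{-s}$.

This assumption concerns a single trajectory. That trajectory has a limit $W_\infty$, at which we define two operators. The *learned kernel* is $\mathcal K=JJ^*$, where $J$ is the Jacobian of $f$. The operator $\mathcal C$ is the covariance of the first-order effect of one sampled unit on $f$, defined precisely in Appendix B. For $L=1$, it is the covariance of $\phi_1(\cdot,W_\infty(\omega))$. Put

$$A(t)=\tfrac12\operatorname{tr}(\mathcal Ce^{-2t\mathcal K}),\qquad P_k=\prod_{j=k}^{N-1}(I-\eta_j\mathcal K).$$

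**Theorem 2 (FSL with a width term).** *Let Assumptions 1–2 hold, and define*

$$\mathcal F[\eta]=S(T)+\frac{A(T)}M+\frac{\sigma^2}{2B}\sum_{k<N}\eta_k^2\operatorname{tr}(\mathcal K^2P_{k+1}^2).\tag{5.1}$$

*Every warmed-up schedule has $\Gamma\le C$. If $\min\{M,B\}\ge N^7$, it also satisfies*

$$\Big(\sqrt{\mathcal R_{M,B}[\eta]}-\sqrt{\mathcal F[\eta]}\Big)^2\le C\Big(\frac1{MT}+\frac1{BT}+\frac{S(\eta_0k_0/2)}{k_0^2}\Big).\tag{5.2}$$

**Theoretical setting.** Let $\xi:[0,1]\to[0,1]$ be continuous and nonincreasing. Assume $\xi(0)=1$ and $\xi(1-u)\sim c_\xi u^p$ as $u\downarrow0$, with $c_\xi,p>0$. The $n=N-k_0$ steps after warmup use

$$\eta_{N-j}=\eta_{\rm peak}\,\xi\big((1-j/(rn))_+\big),\qquad j=1,\dots,n.\tag{5.3}$$

Here $r\in[0,1]$ is the decay ratio, and $r=0$ means no decay. Define

$$\alpha=\frac p{1+p},\qquad q=1-\int_0^1\xi,\qquad r_0=\min\Big\{1,\frac\alpha q\Big\},\qquad \Theta=\frac{\alpha(1-qr_0)}{qr_0(1-\alpha)}\ge1,$$

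and $G(r)=r^{-\alpha}(1-qr)^{\alpha-1}$.

**Assumption 3 (Power laws).** We have $\operatorname{tr}\mathcal K^{1-\alpha}<\infty$, and $A(t)\sim C_At^{-a}$ with $C_A>0$ and $0<a<1$. In addition, one of the following holds.

- **(P)** $S(t)\sim C_St^{-s}$ with $C_S>0$ and $s>8$.
- **(E)** $S(t)\le Ce^{-ct}$. In this case we set $C_S=0$ and omit the terms involving $s$.

The trace condition is the spectral form of the condition $\nu>1+\alpha$ in Anonymous (2026). Set

$$C_V=\frac{\sigma^2}2c_\xi^{1-\alpha}\operatorname{tr}(\mathcal K^{1-\alpha})\,I_p,\qquad I_p=\int_0^\infty v^{2p}e^{-2v^{p+1}/(p+1)}\,dv,$$

$$C_0=(1-\alpha)C_VG(r_0),\qquad c_S=\frac{sC_S}{C_0},\qquad c_A=\frac{aC_A}{C_0}.$$

Let $\kappa_S=s+1-\alpha$ and $\kappa_A=a+1-\alpha$. Define the preferred intrinsic time $T_*$, the *width share* $\pi\in(0,1]$ and the CBS by

$$c_SD\,T_*^{-\kappa_S}+c_A\tau\,T_*^{-\kappa_A}=1,\qquad \pi=c_A\tau\,T_*^{-\kappa_A},\qquad B_c(M,D)=\frac{\eta_{\rm crit}(1-qr_0)D}{T_*}.\tag{5.4}$$

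**Theorem 3 (K-scaling across model sizes).** *Let Assumptions 1–3 hold. Let $M,D\to\infty$ with $\tau=o(M^{\kappa_A/(8-a)})$, and with $\tau\ge\log^4M$ in case (E). Suppose that $B/B_c\to x\in(0,\infty)$ and that the width share converges to some $\pi\in[0,1]$. Let $x_r\ge1$ solve*

$$(1-\pi)x_r^{\kappa_S}+\pi x_r^{\kappa_A}=\Theta.\tag{5.5}$$

*Then any minimizers of the network's loss $\mathcal R_{M,B}$ over the schedules (5.3) satisfy*

$$\eta^\star_{\rm peak}\to\eta_{\rm crit}\min\{1,x\},\qquad r^\star\to\begin{cases}r_0,&x\le x_r,\\ R(x,\pi),&x>x_r.\end{cases}$$

*Here $R(x,\pi)$ is the unique $r\in(0,r_0)$ such that*

$$(1-\pi)\theta^{-\kappa_S}+\pi\theta^{-\kappa_A}=\Theta\Big(\frac{1-qr}{1-qr_0}\Big)^{\alpha}\Big(\frac{r_0}r\Big)^{1+\alpha},\qquad \theta=\frac{1-qr}{x(1-qr_0)}.\tag{5.6}$$

*The optimal loss divided by $\mathcal R_*=C_0T_*^{1-\alpha}/D$ converges. At fixed $\pi$, its limit is constant for $x\le1$ and strictly increasing for $x\ge1$.*

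The proofs of Theorems 2 and 3 are in Appendices B and C. The last statement shows that, within this family, $B_c$ is also the largest BS that loses no data efficiency to leading order.

## 6 REVISITING THE SHARED CRITICAL BATCH SIZE

**The CBS is independent of width only at low TPP.** In case (P), eliminating $T_*$ from (5.4) gives

$$\frac{\pi^{\kappa_S}}{(1-\pi)^{\kappa_A}}=\frac{c_A^{\kappa_S}}{c_S^{\kappa_A}}\Big(\frac\tau{\tau_\times}\Big)^{s-a},\qquad \tau_\times=M^{\kappa_A/(s-a)}.$$

Thus $\pi$ increases from 0 to 1 with the rescaled TPP $\tau/\tau_\times$. The optima collapse onto the two variables $B/B_c$ and $\tau/\tau_\times$. Because $s>8$, Theorem 3 covers both sides of the crossover:

$$B_c\sim CD^{(s-\alpha)/(s+1-\alpha)}\quad(\tau\ll\tau_\times),\qquad B_c\sim C'D\,\tau^{-1/(a+1-\alpha)}\quad(\tau\gg\tau_\times).$$

In case (E), the second law holds throughout the range of the theorem. For power decay and $\pi=0$, (5.6) is exactly Eq. (4.5) of Anonymous (2026).

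**The decay shape decides whether the transitions separate.** Peak LR saturates at $B_c$, and the decay ratio starts to fall at $B_{c,r}=x_rB_c$. By (5.5), $T_*/x_r$ solves the first equation of (5.4) at the same width and budget $D/\Theta$. Hence

$$B_{c,r}(M,D)=\Theta\,B_c(M,D/\Theta).\tag{6.1}$$

| Decay shape | $\alpha$ | $q$ | Subcritical ratio $r_0$ | $\Theta$ |
|---|---|---|---|---|
| $(1-u)^p$, including linear | $p/(1+p)$ | $\alpha$ | 1 | 1 |
| Cosine | 2/3 | 1/2 | 1 | 2 |
| $1-\sqrt u$ | 1/2 | 2/3 | 3/4 | 1 |

The transitions separate exactly when $q<\alpha$. For cosine decay in case (P), the factor $x_r$ increases strictly with rescaled TPP, from $2^{1/\kappa_S}$ to $2^{1/\kappa_A}$. So the proposed TPP-controlled separation occurs for cosine decay. For linear decay, there is no separation at leading order anywhere in the range of the theorem.

**A network that satisfies the assumptions.** Let $z=(j,\vartheta)$. The token $j$ has probability $\varrho_j>0$, and $\vartheta$ is an independent nuisance variable, uniform on the 3-torus. Use square loss and $y=f_j^\star\pm\sigma$ with a fair random sign, where $|f_j^\star|\le1/2$ and $f^\star\ne0$. Take $L=1$, units $w=(c,v)\in\ell^2\times\mathbb R^3$, and

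$$\phi_1(z,w)=\tanh(c_j)\,\varphi(\vartheta-v),\qquad \varphi(\vartheta)=1+\sum_{n\in\mathbb Z^3\setminus\{0\}}|n|^{-7}\cos(n\cdot\vartheta).$$

Initialize $c=0$ and $v$ uniformly on the torus.

**Proposition 6.1.** *For every $p<3$, this network satisfies Assumptions 1–3 with $a=11/12$ in both of the following cases.*

1. *With finitely many tokens, (E) holds, and every schedule satisfies $S_k\le Ce^{-ct_k}$.*
2. *With $\varrho_j\propto j^{-4}$ and $f_j^\star=\frac12j^{3/2-2s}$ for any $s>8$, (P) holds.*

In this example, the kernel's top eigenvalue at frequency $n$ changes from order $|n|^{-14}$ to order $|n|^{-12}$ during training. The exponent $a$ is set by the learned kernel.

## 7 CONCLUSION AND DISCUSSION

For deep mean-field networks whose infinite-width limit converges quickly, K-scaling follows from the SGD dynamics. Width enters through a sampling term that competes with minibatch noise. When these two terms dominate the loss, their ratio makes TPP the variable that governs the schedule.

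**What remains open.** The threshold $s>8$ comes from our remainder estimates and is probably not sharp. Slowly converging limits and growing embedding dimension are not covered. Neither are Muon and its square-root LR branch. We also do not explain the separation that Anonymous (2026) observes under linear decay, since in our setting it can only be a lower-order effect. The cosine identity $B_{c,r}(M,D)=2B_c(M,D/2)$ has no fitted constants, so it can be tested directly in language models. We have not run that experiment.

## A PROOF OF THEOREM 1

We construct the linear response of the infinite-width run to both sampling errors. We then show that it nearly solves the SGD recursion, and that SGD stays close to it.

Put $\varepsilon^2=1/M+1/B$ and $\hat\rho=M^{-1}\sum_i\delta_{\omega_i}$. Write $Y=O_*(b)$ if $\|Y\|_{L^\nu}\le C_\nu b$ for every $\nu\ge2$, uniformly in the free indices. Such bounds multiply by Hölder's inequality. They pass to means and root-mean-squares over $i$ or $z$ by Minkowski's inequality. We use the following form of Burkholder's (1988) inequality for martingale differences $Y_i$ in a Hilbert space:

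$$\Big\|\sum_iY_i\Big\|_{L^\nu}\le C_\nu\Big(\sum_i\|Y_i\|_{L^\nu}^2\Big)^{1/2}.\tag{A.1}$$

**Forward and backward passes.** The backpropagated Jacobians are $d_L=I$ and $d_l=M^{-1}\sum_i\sum_{j>l}d_j\,\partial_{m_l}\phi_j$. The state $h=(m_1,\dots,m_L,d_{L-1},\dots,d_1)$ therefore satisfies equations of the form

$$h=\frac1M\sum_i\Psi(z,h,w_i),\qquad M\partial_{w_i}f=\mathcal G(z,h,w_i):=\sum_ld_l\,\partial_w\phi_l.$$

Each block of $\Psi$ depends only on earlier blocks of $h$. By induction over the blocks, $h$ lies in a fixed ball and is $C$-Lipschitz in $w$. Define

$$g(z,h,w)=\mathcal G(z,h,w)^\top\big(\nabla\Phi(f)-\nabla\Phi(f^\star(z))\big),$$

where $f$ is the output block of $h$. Then $(\nabla\mathcal L)_i=\mathbb E_z\,g(z,h,w_i)$. On the ball, $\Psi$, $\mathcal G$ and $g$ have bounded derivatives up to order two. Hence $\nabla f$ and the per-sample loss gradient are bounded and $C$-Lipschitz. The same holds at infinite width, which gives the constant $\beta$. By the descent lemma and the form of $g$,

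$$S_{k+1}\le S_k,\qquad \sup_\omega|\bar W_{k+1}(\omega)-\bar W_k(\omega)|\le C\eta_k\sqrt{S_k}.\tag{A.2}$$

**The linear response.** Let $\bar h_k$ be the infinite-width state. A subscript $k$ on $\Psi$, $\mathcal G$ or $g$ means evaluation at $(z,\bar h_k(z),\bar W_k(\omega))$. The matrix $Q_k(z)=(I-\int\partial_h\Psi_k\,d\rho)^{-1}$ is bounded, because the integral is strictly block triangular. Define

$$\psi_k(z,\omega)=Q_k(\Psi_k-\bar h_k),\qquad \mathcal D_kX=Q_k\int\partial_w\Psi_k\,X\,d\rho.$$

The function $\psi_k$ is bounded and centered in $\omega$. By the chain rule, the output block of $\mathcal D_kX$ is the Jacobian $J_kX=\int\mathcal G_kX\,d\rho$. Its adjoint is $J_k^*u=\mathbb E_z[\mathcal G_k^\top\Lambda u]$.

Given forcings $H_k(z)$ and $b_k(\omega)$, set $X_0=0$ and

$$\mu_k=\mathcal D_kX_k+H_k,\qquad X_{k+1}=X_k-\eta_k\mathbb E_z[\partial_wg_k\,X_k+\partial_hg_k\,\mu_k]+b_k.\tag{A.3}$$

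Let $\chi_k$ and $u_k=J_kX_k+\chi_k$ be the output blocks of $H_k$ and $\mu_k$. Differentiate $g$ by the product rule. Every term except $\mathcal G_k^\top\Lambda u_k$ carries a factor $O(|\bar f_k-f^\star|)$. By Cauchy–Schwarz,

$$\begin{aligned}X_{k+1}&=X_k-\eta_k(J_k^*u_k+E_k)+b_k,\\ |E_k(\omega)|&\le C\sqrt{S_k}\big(|X_k(\omega)|+\|X_k\|+\|H_k\|\big).\end{aligned}\tag{A.4}$$

Unmarked norms of functions are $L^2$ norms.

**Lemma A.1.** *If $\Gamma\le\Gamma_0$, then*

$$\max_k\|X_k\|_\infty\le C\Big(\bar T\max_k\|H_k\|_\infty+\bar T^{1/2}\sum_k\|b_k\|_\infty\Big).$$

*Proof.* Since $J_kX_k=u_k-\chi_k$ and $\eta_k\|J_k\|^2\le1/2$,

$$\|X_k-\eta_kJ_k^*u_k\|^2\le\|X_k\|^2-\tfrac12\eta_k\|u_k\|^2+\eta_k\|\chi_k\|^2.$$

Define

$$Y_k^2=\|X_k\|^2+\tfrac12\sum_{j<k}\eta_j\|u_j\|^2+\sum_{k\le j<N}\eta_j\|\chi_j\|^2.$$

The triangle inequality gives $Y_{k+1}\le Y_k+\eta_k\|E_k\|+\|b_k\|$. By (A.4) and Grönwall's inequality,

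$$\max_kY_k\le C\Big(\bar T^{1/2}\max_k\|H_k\|+\sum_k\|b_k\|\Big).$$

Pointwise, (A.4) gives

$$|X_{k+1}(\omega)|\le(1+C\eta_k\sqrt{S_k})|X_k(\omega)|+C\eta_k\|u_k\|+C\eta_k\sqrt{S_k}(Y_k+\|H_k\|)+|b_k(\omega)|.$$

Since $\sum_k\eta_k\|u_k\|\le\sqrt{2T}\,Y_N$, a second use of Grönwall's inequality proves the claim. □

From now on, take $H_k=\int\psi_k\,d\hat\rho$ and $b_k=-\eta_k\zeta_k$, where

$$\zeta_k(\omega)=\frac1B\sum_{b=1}^B\mathcal G_k(z_{kb},\omega)^\top\big(\nabla\Phi(\bar f_k(z_{kb}))-y_{kb}\big)-\mathbb E_zg_k.$$

Linearity and Lemma A.1 give

$$X_k(\omega)=\frac1M\sum_iv_k(\omega;\omega_i)+\sum_{j<k}\frac{\eta_j}B\sum_bv_{k,j}(\omega;z_{jb},y_{jb}),\tag{A.5}$$

with $|v_k|\le C\bar T$ and $|v_{k,j}|\le C\bar T^{1/2}$. These kernels are deterministic, are centered in their second argument, and do not depend on $M$ or $B$. The responses $\mu_k$ and $u_k$ have the same form and bounds. In particular,

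$$u_N=\frac1M\sum_iU(\omega_i)+\sum_j\frac{\eta_j}B\sum_bU_j(z_{jb},y_{jb}).$$

Define $\mathsf A=\frac12\mathbb E\|U\|^2$ and $\mathsf V=\frac12\sum_j\eta_j^2\,\mathbb E\|U_j\|^2$. By independence,

$$\mathbb Eu_N=0,\qquad \tfrac12\mathbb E\|u_N\|^2=\mathsf A/M+\mathsf V/B.\tag{A.6}$$

**Lemma A.2.** *The variables $X_k(\omega)$, $X_k(\omega_i)$ and $\mu_k(z)$ are $O_*(\bar T\varepsilon)$. For any deterministic operator-valued function $F$ with $|F|\le C$,*

$$\int FX_k\,d(\hat\rho-\rho)=O_*(\bar T\varepsilon^2).$$

*Proof.* For the first claim, apply (A.1) to (A.5) and use $\sum_j\eta_j^2\le T$. For $X_k(\omega_i)$, first remove the diagonal term, which is $O(\bar T/M)$, and condition on $\omega_i$.

For the second claim, treat the two sums in (A.5) separately. Conditionally on the data, the minibatch sum contributes a centered average of $M$ i.i.d. terms, each $O_*(\bar T\varepsilon)$. By (A.1), this is $O_*(\bar T\varepsilon/\sqrt M)$.

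The width sum contributes $M^{-2}\sum_{i,j}\tilde v(\omega_i,\omega_j)$, where $|\tilde v|\le C\bar T$ and $\tilde v$ is centered in each argument. The diagonal is $O(\bar T/M)$. The sums $\sum_{i<j}\tilde v(\omega_i,\omega_j)$ are martingale differences in $j$. Each is $O_*(\bar T\sqrt M)$, by (A.1) conditionally on $\omega_j$. A second application of (A.1) bounds their total by $O_*(\bar TM)$. The terms with $i>j$ are handled in the same way. □

**The response nearly solves SGD.** Put $\tilde w_i^k=\bar W_k(\omega_i)+X_k(\omega_i)$ and $\Delta h_k(z)=h(z;\tilde w^k)-\bar h_k(z)$. Then

$$\Delta h_k=\int\big[\Psi(z,\bar h_k+\Delta h_k,\bar W_k+X_k)-\Psi_k\big]\,d\hat\rho+\int\Psi_k\,d(\hat\rho-\rho).$$

Induction over the blocks gives $\Delta h_k(z)=O_*(\bar T\varepsilon)$. Expand the bracket to first order, with remainder $O_*(\bar T^2\varepsilon^2)$. Replacing $\hat\rho$ by $\rho$ in the two linear terms costs $O_*(\bar T\varepsilon^2)$, by (A.1) and Lemma A.2. Solving for $\Delta h_k$ with $Q_k$ gives

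$$\Delta h_k(z)=\mu_k(z)+O_*(\bar T^2\varepsilon^2).\tag{A.7}$$

A Taylor expansion of $g$ now gives

$$(\nabla\mathcal L(\tilde w^k))_i=\mathbb E_z[g_k+\partial_wg_kX_k+\partial_hg_k\mu_k](\omega_i)+O_*(\bar T^2\varepsilon^2).$$

The per-sample gradient at $\tilde w^k$ differs from the summand of $\zeta_k(\omega_i)$ by at most $C(|\Delta h_k(z)|+|X_k(\omega_i)|)$. Minibatch $k$ is independent of the past, so (A.1) gives

$$(\nabla\widehat{\mathcal L}_k-\nabla\mathcal L)(\tilde w^k)_i=\zeta_k(\omega_i)+O_*(\bar T\varepsilon^2).$$

Together with (A.3), these estimates show that

$$\tilde w^{k+1}=\tilde w^k-\eta_k\big(\nabla\widehat{\mathcal L}_k(\tilde w^k)+\mathfrak r_k\big),\qquad \|\mathfrak r_k\|=O_*(\bar T^2\varepsilon^2).\tag{A.8}$$

**Stability.** Let $e_k=\|w^k-\tilde w^k\|$, so that $e_0=0$. The Hessian of $\mathcal L$ is a positive semidefinite Gauss–Newton term plus a term of norm at most $C\|f-f^\star\|$. On the segment from $w^k$ to $\tilde w^k$, it therefore satisfies

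$$-C\big(\sqrt{S_k}+\|\Delta h_k\|+e_k\big)I\preceq\nabla^2\mathcal L\preceq\beta I.$$

The centered minibatch gradients at the two endpoints differ by a vector of norm $Y_k'e_k$, with $Y_k'=0$ if $e_k=0$. The Lipschitz bound and (A.1) give $Y_k'=O_*(\varepsilon)$. Subtracting (A.8) from the SGD update yields

$$e_{k+1}\le(1+C\eta_k\sqrt{S_k})e_k+C\eta_k\big(e_k^2+\|\Delta h_k\|^2+Y_k'^2+\|\mathfrak r_k\|\big).$$

Let

$$Z=\sum_k\eta_k\big(\|\Delta h_k\|^2+Y_k'^2+\|\mathfrak r_k\|\big)=O_*(\delta),\qquad \delta:=\bar T^3\varepsilon^2.$$

Since $\Gamma\le\Gamma_0$, we have $e_k\le C_1(Z+\sum_{j<k}\eta_je_j^2)$ for a constant $C_1$. If $4C_1^2\bar TZ\le1$, induction gives $e_k\le2C_1Z$ for all $k$. Otherwise, we use the boundedness of $f$. In both cases,

$$\sup_z|f(z;w^N)-f(z;\tilde w^N)|\le C(Z+\bar T^2Z^2)=O_*(\delta),$$

where the last step uses $\bar T^5\varepsilon^2\le2$. By (A.7), the difference $\Delta f=f(\cdot;w^N)-\bar f_N$ satisfies

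$$\Delta f(z)=u_N(z)+O_*(\delta),\qquad \Delta f(z)=O_*(\bar T\varepsilon).$$

**From predictions to loss.** Taylor's formula gives

$$\mathcal E(\bar f_N+\Delta f)=\mathsf S+\mathbb E_z\langle\nabla\Phi(\bar f_N)-\nabla\Phi(f^\star),\Delta f\rangle+\tfrac12\|\Delta f\|^2+O\Big(\mathbb E_z\big[(|\bar f_N-f^\star|+|\Delta f|)|\Delta f|^2\big]\Big).$$

Take expectations, and write $F_0=\mathsf S+\mathsf A/M+\mathsf V/B$. By (A.6), the linear term is $O(\sqrt{F_0}\,\delta)$, and the quadratic term is $\mathsf A/M+\mathsf V/B+O(\sqrt{F_0}\,\delta+\delta^2)$. By Cauchy–Schwarz, the remainder is $O((\sqrt{F_0}+\delta)\bar T^2\varepsilon^2)$. Thus

$$|\mathcal R-F_0|\le C(\sqrt{F_0}\,\delta+\delta^2).$$

If $\sqrt{F_0}\ge\delta$, dividing by $\sqrt{\mathcal R}+\sqrt{F_0}$ gives (4.1). Otherwise both square roots are $O(\delta)$. □

## B PROOF OF THEOREM 2

**The features settle.** By (A.2) and Assumption 2, the reference run converges uniformly in $\omega$, at rate $(1+t)^{1-s/2}$. Its limit $W_\infty$ has predictor $f^\star$. Let $J$, $\mathcal G_\infty$ and $\psi_\infty$ be the objects of Appendix A evaluated at $W_\infty$. The operator $\mathcal C$ is the covariance of the output block of $\psi_\infty(\cdot,\omega)$.

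After warmup, (A.2) gives $S_k\le Ck_0^{-s}$ and bounds all further movement by $CNk_0^{-s/2}$. Since $s>8$, every warmed-up schedule satisfies

$$\sqrt{S_k}+\|\bar W_k-W_\infty\|_\infty\le C(1+t_k)^{-3}.\tag{B.1}$$

For $k\ge k_1:=\lfloor k_0/2\rfloor$, the left side is at most $CN^{-3}$. In particular, $\Gamma\le C$ and Theorem 1 applies. When $\min\{M,B\}\ge N^7$, its error is at most $C\varepsilon/\sqrt T$.

For $0\le v\le1/2$, we have $e^{-v-v^2}\le1-v\le e^{-v}$. So any admissible steps with total intrinsic time $t$ satisfy

$$\Big\|\prod_j(I-\eta_j\mathcal K)-e^{-t\mathcal K}\Big\|\le\sup_{\lambda\ge0}t\lambda^2e^{-t\lambda}\le C/t.\tag{B.2}$$

**Width and noise terms.** Let $\chi$ be the output block of $\int\psi_\infty\,d\hat\rho$. Let $\zeta_k^\circ$ be the average of $\mathcal G_\infty^\top(\nabla\Phi(f^\star)-y)$ over minibatch $k$. These variables are independent and centered. Their covariances are $\mathcal C/M$ and $\sigma^2J^*J/B$. Define the frozen response by $X_0^\circ=0$ and

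$$u_k^\circ=JX_k^\circ+\chi,\qquad X^\circ_{k+1}=X_k^\circ-\eta_k(J^*u_k^\circ+\zeta_k^\circ).$$

Then $u_N^\circ=P_0\chi-\sum_k\eta_kP_{k+1}J\zeta_k^\circ$. By (B.2), replacing $P_0$ by $e^{-T\mathcal K}$ costs $O_*(\varepsilon/T)$. After this replacement, half the mean square is exactly the sum of the last two terms of (5.1).

Subtracting the frozen recursion from (A.4) gives

$$X_{k+1}-X^\circ_{k+1}=(I-\eta_kJ^*J)(X_k-X_k^\circ)-\eta_k\mathfrak r_k',$$

$$\mathfrak r_k'=J_k^*(J_kX_k+\chi_k)-J^*(JX_k+\chi)+E_k+\zeta_k-\zeta_k^\circ.$$

By (B.1), $\|J_k-J\|\le C(1+t_k)^{-3}$. By (A.1), both $\chi_k-\chi$ and $\zeta_k-\zeta_k^\circ$ are $O_*((1+t_k)^{-3}\varepsilon)$. Lemma A.2, applied to the first $k$ steps, gives $\|X_k\|=O_*((1+t_k)\varepsilon)$. Hence $\|\mathfrak r_k'\|=O_*((1+t_k)^{-2}\varepsilon)$.

The spectral theorem gives $\|J\prod_{j>k}(I-\eta_jJ^*J)\|\le C(1+T-t_k)^{-1/2}$. Splitting at $t_k=T/2$ shows that

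$$\sum_k\eta_k(1+t_k)^{-2}(1+T-t_k)^{-1/2}\le CT^{-1/2}.$$

So $J(X_N-X_N^\circ)=O_*(\varepsilon/\sqrt T)$. The remaining difference $(J_N-J)X_N+\chi_N-\chi$ is $O_*(\varepsilon T^{-2})$. Therefore

$$\|u_N-u_N^\circ\|=O_*(\varepsilon/\sqrt T).\tag{B.3}$$

**The signal term.** For $k\ge k_1$, linearizing at $W_\infty$ gives

$$\bar f_{k+1}-f^\star=(I-\eta_k\mathcal K)(\bar f_k-f^\star)+O\big(\eta_kN^{-3}\sqrt{S_{k_1}}\big)$$

in norm. Since $T-t_{k_1}\ge\eta_0k_0/2$, iterating and using (B.2) gives

$$\bar f_N-f^\star=e^{-(T-t_{k_1})\mathcal K}(\bar f_{k_1}-f^\star)+O\big(\sqrt{S_{k_1}}/k_0\big).$$

The reference run at step $\lfloor T/\eta_0\rfloor$ satisfies the same formula, because rounding the time changes the exponential by $O(1/k_0)$. Both predictors are uniformly within $CN^{-3}$ of $f^\star$. So for both, $\mathcal E(f)=\frac12\|f-f^\star\|^2(1+O(N^{-3}))$, and

$$\big|\sqrt{\mathsf S}-\sqrt{S(T)}\big|\le C\sqrt{S_{k_1}}/k_0.$$

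Combining this with (4.1), (A.6) and (B.3) by the triangle inequality proves (5.2). □

## C PROOF OF THEOREM 3

**The FSL error is negligible.** By (5.4), we have $T_*\to\infty$, $N\asymp T_*$ and

$$C_ST_*^{-s}=\frac{1-\pi}s\mathcal R_*,\qquad \frac{C_AT_*^{-a}}M=\frac\pi a\mathcal R_*,\qquad \frac1B\asymp N^\alpha\mathcal R_*.\tag{C.1}$$

In this step, $\pi$ is the width share before taking the limit. If $\pi\le1/2$, then $N^8\mathcal R_*\asymp N^{8-s}$. If $\pi\ge1/2$, then $N\asymp\tau^{1/\kappa_A}$ and $N^8\mathcal R_*\asymp\tau^{(8-a)/\kappa_A}/M$. Thus $N^8\mathcal R_*\to0$.

By (C.1), $1/M+1/B\le CN^{\max\{a,\alpha\}}\mathcal R_*$. So eventually $\min\{M,B\}\ge N^7$. Since $T\ge\eta_0k_0$ and $a,\alpha<1$, the first two terms in (5.2) are $o(\mathcal R_*)$.

In case (P), the third term is $O(N^{-s-1})=o(\mathcal R_*)$. In case (E), $\kappa_A<2$ gives $\log M\le C\sqrt N$. The third term and $S(T)$ are then both $O(e^{-cN/\log N})=o(\mathcal R_*)$. Hence, uniformly over the family,

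$$\sqrt{\mathcal R_{M,B}/\mathcal R_*}-\sqrt{\mathcal F/\mathcal R_*}\to0.$$

**The limiting objective.** Write $\hat\eta_j=\eta_{N-j}$. The noise term in (5.1) is $\frac{\sigma^2}{2B}\sum_\lambda v(\lambda)$, summed over the eigenvalues of $\mathcal K$, where

$$v(\lambda)=\lambda^2\sum_{j=1}^N\hat\eta_j^2\prod_{i<j}(1-\lambda\hat\eta_i)^2.$$

Suppose that $(\eta_{\rm peak},r)$ converges to a point with positive coordinates. Constants in this step may depend on that point. Put $\gamma=c_\xi\eta_{\rm peak}(rn)^{-p}$. Then $\hat\eta_j\asymp\gamma j^p$ for all $j\le N$, including the stable and warmup steps. Consequently,

$$v(\lambda)\le C\sum_j(\lambda\gamma j^p)^2e^{-c\lambda\gamma j^{p+1}}\le C(\lambda\gamma)^{1-\alpha}.$$

For fixed $\lambda>0$, rescale $j$ by $(\lambda\gamma)^{-1/(1+p)}\asymp N^\alpha$. On this scale, $\hat\eta_j\sim\gamma j^p\to0$. Dominated convergence gives $v(\lambda)\sim I_p(\lambda\gamma)^{1-\alpha}$. The trace condition lets us sum over $\lambda$.

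Since $T\sim\eta_{\rm peak}N(1-qr)$, the noise term is asymptotic to $C_VT^{1-\alpha}G(r)/D$. Let $\theta=\lim T/T_*$. By (C.1), $\mathcal R_{M,B}/\mathcal R_*$ converges to

$$\mathcal J(\theta,r)=\frac{1-\pi}s\theta^{-s}+\frac\pi a\theta^{-a}+\frac{\theta^{1-\alpha}}{1-\alpha}\frac{G(r)}{G(r_0)},$$

where

$$\theta=\frac{\eta_{\rm peak}}{\eta_{\rm crit}}\,\theta_x(r),\qquad \theta_x(r)=\frac{1-qr}{x(1-qr_0)}.$$

**Minimizers avoid the degenerate boundaries.** If $\eta_{\rm peak}\to0$, then $T\to\infty$ and $T=o(T_*)$. The first two terms of $\mathcal F/\mathcal R_*$ then have a divergent sum.

Suppose instead that $r\to0$ while $\eta_{\rm peak}$ stays bounded below. Let $j_0$ be the first index with $\sum_{j\le j_0}\hat\eta_j\ge1$. Then $j_0\le C(1+(rn)^\alpha)=o(N^\alpha)$. Assumption 3 forces $\mathcal K\ne0$, and Cauchy–Schwarz gives

$$v(\|\mathcal K\|)\ge c\sum_{j\le j_0}\hat\eta_j^2\ge c/j_0.$$

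By (C.1), the noise term divided by $\mathcal R_*$ diverges.

The exact loss is continuous on $[0,\eta_{\rm crit}]\times[0,1]$, so minimizers exist. Compare them with any fixed pair having positive coordinates. The limits above show that every subsequential limit minimizes $\mathcal J$ over $0<\theta\le\theta_x(r)$, $0<r\le1$, and that the minimum values converge. It remains to find this minimizer and show that it is unique.

**The unconstrained optimum.** We have

$$\frac{G'(r)}{G(r)}=\frac{qr-\alpha}{r(1-qr)}.$$

So $r_0$ is the only local minimum of $G$ on $(0,1]$. Moreover, $\partial_\theta\mathcal J(\theta,r_0)$ has the sign of $1-(1-\pi)\theta^{-\kappa_S}-\pi\theta^{-\kappa_A}$. Without the cap, $(1,r_0)$ is therefore the global minimum and the only local minimum. It is feasible exactly when $x\le1$, and then $\eta_{\rm peak}=x\eta_{\rm crit}$.

**The constrained branch.** For $x>1$, every minimizer must lie on the cap $\theta=\theta_x(r)$. There, $\theta$ is affine in $r$, and the last term of $\mathcal J$ is a positive multiple of $r^{-\alpha}$. The restricted objective is thus strictly convex.

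Its derivative has the sign of the left side of (5.6) minus the right side. This difference increases strictly in $r$, starting from $-\infty$. At $r=r_0$, it equals

$$(1-\pi)x^{\kappa_S}+\pi x^{\kappa_A}-\Theta.$$

If $x>x_r$, the minimizer is therefore the unique root in $(0,r_0)$. If $1<x\le x_r$, then $\Theta>1$ and $r_0=1$, and the minimizer is $r=1$.

Finally, the minimum equals $\mathcal J(1,r_0)$ for all $x\le1$. For $x'>x\ge1$, the minimizer at $x'$ lies strictly below the cap for $x$. It is feasible but not optimal at $x$, so the minimum is strictly increasing for $x\ge1$. □

## D PROOF OF PROPOSITION 6.1

Since $\sum_{n\ne0}|n|^{-4}<\infty$ on $\mathbb Z^3$, the function $\varphi$ is $C^3$, and Assumption 1 holds.

**The infinite-width run.** The function $\varphi$ has mean one, and its gradient has mean zero. By induction, the shifts $v$ do not move, all units share the same $c$, and $\bar f(j,\vartheta)=\tanh c_j$. One step multiplies $f_j^\star-\tanh c_j$ by

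$$1-\eta_k\varrho_j\tanh'(c_j)\tanh'(\tilde c_j),$$

where $\tilde c_j$ lies between consecutive iterates. This factor is in $[1/2,1]$, so there is no overshoot. The product of derivatives therefore lies in $[(1-f_j^{\star2})^2,1]$.

With finitely many tokens, this gives $S_k\le Ce^{-ct_k}$ for every schedule. In the second case, the factor in the reference run is $\exp(-\eta_0\varrho_j(1+o(1)))$ as $j\to\infty$, uniformly in $k$. Each fixed token contributes an exponentially small error. Since $\varrho_jf_j^{\star2}\propto j^{-1-4s}$, integral comparison gives

$$S(t)\sim\tfrac12\sum_j\varrho_jf_j^{\star2}e^{-2\varrho_jt}\sim C_St^{-s}.$$

**The learned operators.** Both $\mathcal K$ and $\mathcal C$ are block diagonal in the Fourier basis of the torus. Let $\mathcal N$ be multiplication by $\varrho_j(1-f_j^{\star2})^2$ on $L^2(\varrho)$. At frequency zero, the blocks are $\mathcal N$ and $0$. At frequency $n\ne0$, they are

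$$\mathcal K_n=|n|^{-12}\big(f^\star\otimes f^\star+|n|^{-2}\mathcal N\big),\qquad \mathcal C_n=|n|^{-14}f^\star\otimes f^\star.$$

The eigenvalues of $\mathcal N+f^\star\otimes f^\star$ are $O(j^{-4})$ by interlacing. Hence $\operatorname{tr}\mathcal K^{1-\alpha}<\infty$ whenever $1-\alpha>1/4$, that is, whenever $p<3$.

The operator $\mathcal C_n$ has rank one and satisfies $\mathcal C_n\preceq|n|^{-2}\mathcal K_n$. Therefore

$$\operatorname{tr}(\mathcal C_ne^{-2t\mathcal K_n})\le C\min\{|n|^{-2}/t,\ |n|^{-14}\}.$$

Substitute $n=t^{1/12}\nu$. The bound becomes $Ct^{-14/12}\min\{|\nu|^{-2},|\nu|^{-14}\}$, which is integrable on $\mathbb R^3$ and controls both ends of the Riemann sum. For $\nu$ in a compact set away from zero, the term containing $\mathcal N$ vanishes in the limit. Thus

$$A(t)\sim t^{-11/12}\cdot\frac{\|f^\star\|^2}2\int_{\mathbb R^3}|\nu|^{-14}e^{-2\|f^\star\|^2|\nu|^{-12}}\,d\nu.$$

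The constant is finite and positive, so $a=11/12$. □
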